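# Speedup Limits of Noise-Free Hybrid Batch Bayesian Optimization with the Gaussian Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid Bayesian Optimization (BO) runs a variable number of experiments per round, aiming to reach the accuracy of sequential Expected Improvement (EI) in fewer rounds. We study the asymptotic limits of this idea. The objective is drawn from a Gaussian Process with a known Gaussian kernel on $[0,1]^d$, is observed without noise, and has an interior maximizer. Batch sizes are at most $n_b$. We prove that every policy spending $n$ experiments in $T$ rounds has, with high probability, simple regret at least $\exp(-C\rho(n/T)^T)$, where $\rho(q)=(q+\sqrt{q^2+4})/2$. We then find the almost sure rate of batch EI when pending outcomes are replaced by their posterior means. For $d=1$, the logarithm of the regret is asymptotically proportional to the denominator of the continued fraction formed by the batch sizes. The hybrid algorithm of Azimi, Jalali and Fern then attains the lower bound, and the best possible speedup at equal accuracy is exactly $1-\log\rho(1)/\log\rho(n_b)$, or $70.8\%$ for $n_b=5$. For $d\ge2$, the regret is $\exp(-\exp(\Theta(n^{1/d}\log n)))$ whatever the batch sizes, so full batches divide the number of rounds by a factor linear in $n_b$.

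## 1 Introduction

In Bayesian optimization, we use a small number of costly experiments to approach
$$x^*=\operatorname*{argmax}_{x\in[0,1]^d}f(x),\tag{1}$$
guided by a Gaussian Process (GP) model of $f$. A *sequential* policy sees every outcome before its next decision. A *batch* policy saves time by starting several experiments together, but chooses them with less information.

Ginsbourger et al. [7] form a batch by running EI on simulated outcomes. When the simulated outcome is the posterior mean, the method is called the *Kriging believer*. Azimi, Jalali and Fern [2] added a test that closes the batch when the simulation error becomes too large. They bound the effect of this error on the second point of a batch and argue that the mean is the best simulated outcome. They also report speedups of up to $78\%$ with at most five experiments per round. Their analysis gives no regret bound, and does not say whether another simulated outcome, test or policy could do better.

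Later theory addresses other questions. There are regret bounds for batch upper confidence bound policies [6] and for a randomized Kriging believer [11], and lower bounds for fixed and adaptive batches with noisy outcomes [9, 10]. For noise-free sequential EI, Bull [5] proved polynomial worst-case rates. The closest work is Yarotsky's, on the Gaussian kernel in one dimension. He proved that EI converges exponentially on sufficiently analytic functions [15]. He also showed that the trajectory collapses onto the optimum when the objective is the kernel itself and EI starts at that optimum [14].

In this paper, we work with the prior of [2], assume that $f$ is drawn from it, and consider noise-free outcomes, bounded batch sizes and an interior maximizer. Our first result is a lower bound for all policies in all dimensions, including policies that choose their batch sizes from the data. It depends on the schedule only through the number of rounds and the average batch size.

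We then analyze the Kriging believer under an arbitrary stopping rule. In one dimension, its number of correct digits asymptotically obeys the recursion for the denominators of a continued fraction. It follows that the algorithm of [2], with the mean as simulated outcome, matches the lower bound. No change to it can improve its order of convergence, yet it is only about $2.08\log n_b$ times faster than sequential EI. In two or more dimensions EI converges more slowly, and the gain from full batches is linear in $n_b$.

Some ingredients have classical counterparts. The number $\rho(q)$ is the limiting local order of line searches that interpolate a value and $q-1$ derivatives at each iterate [3, 12]. Maximal orders of root-finding iterations were studied in [4], and a logarithmic limit on their parallel speedup appears in [13]. What is new here is the sharp trade-off between rounds and experiments for variable batches, and the rates of EI itself, run globally from an arbitrary initial design.

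Section 2 describes the model and gives the lower bound. Section 3 analyzes hybrid EI, Section 4 converts the rates into speedups, and Section 5 concludes. All proofs are in the appendix.

## 2 Gaussian Process

Let $f$ be a centered GP on $[0,1]^d$ with kernel $k(x,x')=\exp(-\|x-x'\|^2/l)$, and let $M=f(x^*)$. Its paths are smooth. Almost surely the maximizer is unique, because increments between distinct points have positive variance [8, Lemma 2.6]. Almost surely no critical point is degenerate, because $\nabla f$ is a smooth field with bounded one-point density [1, Proposition 6.5].

Let $\mathcal E$ be the event that $x^*$ is interior, which has positive probability. Almost surely on $\mathcal E$, there is a finite $\kappa$ with
$$\kappa^{-1}\|x-x^*\|^2\le M-f(x)\le\kappa\|x-x^*\|^2\ \text{ for all }x,\qquad \|f\|_{C^2}\le\kappa.\tag{2}$$
Some restriction of this kind is needed, since a maximum at a corner can be found exactly.

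**Definition 1.** In round $t=1,2,\dots$, a *policy* chooses a batch size $q_t\in\{1,\dots,n_b\}$ and $q_t$ points, and then observes $f$ at these points. Its choices are measurable functions of the outcomes of earlier rounds and of an independent random seed. We write $n_t=q_1+\dots+q_t$. The *simple regret* $r_t$ is $M$ minus the best outcome of the first $t$ rounds.

Given the first $t$ rounds, $f$ is a GP with the usual posterior covariance and posterior mean $\mu_t$. Write $\operatorname{sd}_X$ for the standard deviation given the values on a finite set $X$. If $\mathcal H$ is the reproducing kernel Hilbert space of $k$, and $\xi$ evaluates a function or one of its derivatives at a point, then
$$\operatorname{sd}_X\xi(f)=\sup\{|\xi(g)|:\ \|g\|_{\mathcal H}\le1,\ g|_X=0\}.\tag{3}$$
In one dimension, a single polynomial controls these quantities.

**Lemma 1.** *Let $d=1$, $|X|=n\geq0$, $\omega(z)=\prod_{x\in X}(z-x)$ and $W=\max(|\omega|,|\omega'|)$. There is $C=C(l)\ge1$ such that, with $\delta_n=C^{n+1}/\sqrt{n!}$ and $\underline\delta_n=C^{-n-1}/\sqrt{n!}$, every $z\in[0,1]$ satisfies:*

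*(a) $\underline\delta_n|\omega(z)|\le\operatorname{sd}_Xf(z)\le\delta_n|\omega(z)|$;*

*(b) $\underline\delta_n|\omega'(z)|\le\operatorname{sd}_Xf'(z)\le\delta_nW(z)$, and $\operatorname{sd}_{X\cup\{z\}}f'(z)\ge\underline\delta_n|\omega(z)|$.*

Part (a) is essentially Theorem 2 of [14]. Part (b) matters because a policy can locate $x^*$ only as well as it knows $f'$ there. To state the resulting limit, put
$$\rho(q)=\frac{q+\sqrt{q^2+4}}{2}=e^{\operatorname{arsinh}(q/2)}.$$

**Theorem 1.** *Let $d\ge1$ and $p\in(0,1)$. There is $C=C(d,l,n_b,p)$ such that, for every policy, the following holds on $\mathcal E$ outside an event of probability at most $p$:*
$$\log\frac1{r_T}\le C\,\rho\!\left(\frac{n_T}{T}\right)^{T}\qquad\text{for all }T\ge1.$$

**Remark 1:** Letting $p\to0$ shows that the bound holds almost surely on $\mathcal E$, with a random finite $C$.

**Remark 2:** Sampling close to $x^*$ is not the only way to learn $f'(x^*)$. A policy can also arrange for $\omega'$ to nearly vanish there, as a central difference does. The proof accounts for this by tracking the zeros of $\omega'$ together with those of $\omega$.

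## 3 Hybrid Batch Bayesian Optimization

Number the points $x_1,x_2,\dots$ in order of selection, and let $\sigma_n(z)=\operatorname{sd}_{\{x_1,\dots,x_n\}}f(z)$. Simulating a pending outcome by its mean reduces the variance and leaves the posterior mean unchanged.

**Definition 2.** A *believer policy* starts with finitely many rounds of distinct points chosen independently of $f$, and then selects points one *step* at a time. Suppose that $t\ge1$ rounds are complete and $n\ge n_t$ points have been selected. Put $\mu=\mu_t$, $\sigma=\sigma_n$ and $y=\max_{i\le n}\mu(x_i)$. The next candidate is an exact maximizer of
$$\widehat{EI}(z)=\sigma(z)\big(\phi(u)-u\,\Phi(-u)\big),\qquad u=\frac{y-\mu(z)}{\sigma(z)},\tag{4}$$
where $\phi$ and $\Phi$ are the standard normal density and distribution function. The first candidate of a round is always accepted. An arbitrary rule decides when to close the batch, subject to $q_{t+1}\le n_b$.

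The function $\widehat{EI}$ is zero at the selected points and positive elsewhere, so the selected points are distinct. Sequential EI is the case $q_t=1$, and the $\mu$-constant batch method of [2] is the case $q_t=n_b$.

We call the following believer policy *Hybrid EI*. It is Algorithm 1 of [2] with the mean as predictor. Given the completed rounds, let $\Sigma$ be the covariance matrix of the pending outcomes, and $v_z$ the row of their covariances with $f(z)$. A candidate $z$ is accepted if the batch has room and
$$\gamma_z\theta\le\epsilon,\qquad\text{where }\gamma_z=\|v_z\Sigma^{-1}\|_2,\quad\theta=\sqrt{\operatorname{tr}\Sigma}.$$
Otherwise the batch is closed.

From now on, constants in $O(\cdot)$ and $\asymp$ may depend on the run, but not on the step or round. We begin with basic properties of a step.

**Lemma 2.** *Let $z$ maximize (4), and put $\tau=\widehat{EI}(z)$ and $u=u(z)$.*

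*(a) $\max\mu-y\le\tau\le(\mu(z)-y)^++\sigma(z)$.*

*(b) $\max\mu-\mu(z)\le(1+u^+)\sigma(z)$, and $\tau\le e^{-u^2/2}$ if $u>0$.*

*(c) Almost surely, $\tau=O(\min_{i\le n}\|z-x_i\|)$ and $\mu_t\to f$ in $C^2$. On $\mathcal E$, the maximizer $m_t$ of $\mu_t$ tends to $x^*$, and for large $t$ we have $\mu_t(m_t)-\mu_t(x)\asymp\|x-m_t\|^2$ uniformly in $x$.*

In one dimension, the variance falls so quickly that EI eventually stops exploring. Let $W_t$ be the function $W$ of Lemma 1 for the points of the first $t$ rounds.

**Lemma 3.** *Let $d=1$. Almost surely on $\mathcal E$, the candidates $z$ of round $t+1$, accepted or not, satisfy for large $t$*
$$u^+=O(2^{n_t}),\qquad|z-m_t|^2=O(2^{n_t}\delta_{n_t}),\qquad|\mu_t'(z)|=O(2^{n_t}\delta_{n_t})\,W_t(z).$$

Thus every point of a batch is about as accurate as the earlier rounds allow. This determines the rate for every schedule. Define
$$K_{-1}=0,\qquad K_0=1,\qquad K_t=q_tK_{t-1}+K_{t-2},\tag{5}$$
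so that $K_t$ is the denominator of the continued fraction $[0;q_1,\dots,q_t]$.

**Theorem 2.** *Let $d=1$. For every believer policy, almost surely on $\mathcal E$, the limit*
$$\lim_{T\to\infty}\frac{\log(1/r_{T+1})}{K_T}$$
*exists and is positive and finite.*

**Remark 1:** If $q_t=q$ for large $t$, then $K_T\asymp\rho(q)^T$, which matches Theorem 1. In particular, the order of convergence of sequential EI is the golden ratio $\rho(1)$.

**Remark 2:** When the average batch size is an integer, no variable schedule has a higher order than the constant one, and it may have a lower order. Alternating between sizes $1$ and $5$ gives order $2.62$ per round, while constant size $3$ gives $3.30$.

The batches of Hybrid EI were observed in [2] to grow over time. Small variances alone do not explain this, because the pending points cluster and $\Sigma$ becomes nearly singular. The next theorem proves it in one dimension.

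**Theorem 3.** *Let $d=1$ and $\epsilon>0$. Almost surely on $\mathcal E$, Hybrid EI has $q_t=n_b$ for all large $t$. Hence $\log(1/r_T)\asymp\rho(n_b)^T$.*

In higher dimensions, $n$ points cannot make the variance factorially small everywhere, and the rate is different.

**Theorem 4.** *Let $d\ge2$. There are $c_d,C_d>0$, depending only on $d$, such that for every believer policy, almost surely on $\mathcal E$ and for all large $T$,*
$$c_d\,n_T^{1/d}\log n_T\le\log\log\frac1{r_T}\le C_d\,n_T^{1/d}\log n_T.$$

Here only the number of experiments matters, up to constants that depend on neither $n_b$ nor the stopping rule.

## 4 Speedup Results

**Setting.** The speedup in [2] is the fraction of rounds saved. We measure it at equal accuracy. Let $N(r)$ be the number of rounds sequential EI needs to reach regret at most $r$, and let $T(r)$ be the corresponding number for another policy on the same $f$. The speedup is $1-T(r)/N(r)$. All statements in this section hold almost surely on $\mathcal E$.

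**Corollary 1.** *Let $d=1$. Every policy satisfies*
$$\limsup_{r\to0}\Big(1-\frac{T(r)}{N(r)}\Big)\le1-\frac{\log\rho(1)}{\log\rho(n_b)}.$$
*For Hybrid EI with any $\epsilon>0$, the speedup converges to the right-hand side.*

**Table 1:** Limiting performance of Hybrid EI for $d=1$, computed from Corollary 1.

| $n_b$ | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|
| Order per round | 2.41 | 3.30 | 4.24 | 5.19 | 10.10 |
| Nominal speedup $1-1/n_b$ | 50% | 66.7% | 75% | 80% | 90% |
| Speedup at equal accuracy | 45.4% | 59.7% | 66.7% | 70.8% | 79.2% |
| Experiments relative to EI | 1.09 | 1.21 | 1.33 | 1.46 | 2.08 |

**Results.** The last row of Table 1 shows that Hybrid EI pays for its speedup with extra experiments. Every policy must do so, since at an equal budget each saved round costs a fixed fraction of the attainable digits.

**Corollary 2.** *Let $d=1$, and let $r^{EI}_n$ be the regret of sequential EI after $n$ experiments. For large $T$, every policy satisfies*
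$$\log(1/r_T)\le O\big(e^{-0.03(n_T-T)}\big)\log(1/r^{EI}_{n_T}).$$

In higher dimensions, the cost in experiments is bounded independently of the batch size.

**Corollary 3.** *Let $d\ge2$. For the believer policy with constant batch size $n_b$ and all small $r$, the ratio $N(r)/T(r)$ lies between $c_d'n_b$ and $C_d'n_b$, where $c'_d,C'_d>0$ depend only on $d$.*

These results are asymptotic and assume exact arithmetic. They do not conflict with the $78\%$ reported in [2], whose benchmarks have $d\geq2$ and budgets of 15 or 30 experiments.

## 5 Conclusion

We studied how many rounds a hybrid policy can save on a noise-free GP sample with Gaussian kernel and interior maximizer.

Firstly, we proved a trade-off between rounds and experiments that holds for every policy with bounded batch sizes. In one dimension it is sharp at every integer batch size.

Secondly, we found the rate of the Kriging believer under any stopping rule. In one dimension, the algorithm of [2] has the optimal order, and its gain over sequential EI is logarithmic in $n_b$. In higher dimensions, the gain from full batches is linear, but EI stays far from the bound of Theorem 1. We have not determined the best order of an arbitrary policy for $d\ge2$.

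## A Proof of Lemma 1

We record two facts that hold in every dimension. The spectral measure of $k$ is $\mathcal N(0,(2/l)I)$. By Hölder's inequality, any $j$-th derivative $\partial^j$ along unit directions therefore satisfies
$$|\partial^jg|\le(4/l)^{j/2}\sqrt{j!}\,\|g\|_{\mathcal H}.\tag{6}$$
Expanding the last factor of $k(x,x')=e^{-\|x-z\|^2/l}e^{-\|x'-z\|^2/l}e^{2\langle x-z,x'-z\rangle/l}$ in a power series gives, for each multi-index $\beta$,
$$\big\|(x-z)^\beta e^{-\|x-z\|^2/l}\big\|_{\mathcal H}^2\le\beta!\,(l/2)^{|\beta|}.\tag{7}$$

Now let $d=1$. If $g|_X=0$, then in terms of divided differences,
$$g(z)=\omega(z)g[X,z],\qquad g'(z)=\omega'(z)g[X,z]+\omega(z)g[X,z,z].$$
A divided difference of order $j$ is at most $\|g^{(j)}\|_\infty/j!$ in absolute value. The upper bounds follow from (3) and (6).

For the lower bounds, take $g(x)=\omega(x)e^{-(x-z)^2/l}$ and $\tilde g(x)=(x-z)g(x)$. The coefficients of $\omega$ in powers of $x-z$ have absolute sum at most $2^n$, so by (7) both functions have norm at most $C^{n+1}\sqrt{n!}$. They vanish on $X$ and on $X\cup\{z\}$ respectively. Finally, $g(z)=\tilde g'(z)=\omega(z)$ and $g'(z)=\omega'(z)$, so (3) applies. ∎

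## B Proof of Theorem 1

Fix $\kappa$ so that (2) holds on $\mathcal E$ outside an event of probability $p/2$. In this proof, constants depend only on $d,l,n_b,p$.

Write $x=(z,w)$, where $z$ is the first coordinate, and $x^*=(z^*,w^*)$. Let $X_t$ be the set of first coordinates used in the first $t$ rounds, with $\omega_t,W_t$ as in Lemma 1. Let $Z_t\subset[0,1]$ be the set of zeros of $\omega_t\omega_t'$, for $t\ge1$. Put $\alpha(z)=-\log|z-z^*|\ge0$ and
$$S_t=\sum_{X_t}\alpha,\qquad B_t=\max_{X_t}\alpha,\qquad A_t=\max_{Z_t}\alpha,\qquad H_t=-\log W_t(z^*).$$

**Step 1: the accuracy available to a round.** Let $f_0(z)=f(z,0)$, $\chi(w)=e^{-\|w\|^2/l}$ and $R(z,w)=f(z,w)-\chi(w)f_0(z)$. The processes $R$ and $f_0$ are uncorrelated, hence independent. Condition on $R$ and on the seed. An experiment at $(z,w)$ is then equivalent to an observation of the one-dimensional GP $f_0$ at $z$.

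For real $v$, let $\bar w$ be a measurably chosen maximizer of $\chi(w)v+R(z,w)$ over $w$, and put $\psi(z,v)=-\partial_zR(z,\bar w)/\chi(\bar w)$. For $d=1$, simply take $f_0=f$ and $\psi=0$. Under (2),
$$|f_0'(z)-\psi(z,v)|\le C\zeta,\qquad\text{where }\zeta=|z-z^*|+|v-f_0(z)|.\tag{8}$$
Indeed, the function maximized by $\bar w$ differs from $f(z^*,\cdot)$ by a $C\zeta$-Lipschitz function. Hence $\kappa^{-1}\|\bar w-w^*\|^2\le C\zeta\|\bar w-w^*\|$. The left side of (8) equals $|\partial_zf(z,\bar w)|/\chi(\bar w)$, and $\partial_zf(x^*)=0$, so (8) follows.

The set $Z_{t+1}$ is known after round $t$ and has at most $2n_b(t+1)$ elements. Let $z\in Z_{t+1}$, $n=|X_t|$ and $p_t=p/(20n_b(t+1)^3)$. Let $\bar v$ be the conditional mean of $f_0(z)$ after round $t$. By Lemma 1, each of the following fails with probability at most $p_t$:
$$\begin{aligned}|f_0'(z)-\psi(z,f_0(z))|&\ge p_t\underline\delta_n|\omega_t(z)|,\\|f_0'(z)-\psi(z,\bar v)|&\ge p_t\underline\delta_n|\omega_t'(z)|,\\|f_0(z)-\bar v|&\le\delta_n|\omega_t(z)|/p_t.\end{aligned}$$
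The first two use the bound on a normal density, in the first case after conditioning also on $f_0(z)$. The third is Markov's inequality. The total failure probability over all $t\geq0$ and $z$ is less than $p/2$. Assume from now on that none fails.

By (8), the first inequality gives $|\omega_t(z)|\le e^{C(t+1)^2}|z-z^*|$. The other two then give a bound of the same form for $|\omega_t'(z)|$. Since $W_t$ is $n^2$-Lipschitz, we obtain $W_t(z^*)\le e^{C_0(t+1)^2}|z-z^*|$ for some $C_0\ge1$. That is,
$$A_{t+1}\le H_t+C_0(t+1)^2\qquad(t\ge0).\tag{9}$$
As $H_0=0$ and $H_t\le S_t$, all these quantities are finite by induction.

**Step 2: a polynomial inequality.** For $t\ge1$,
$$S_t-B_t-\log n_t\le H_t\le S_t-(2B_t-A_t)^++\log4.\tag{10}$$
The left inequality holds because $\omega_t(z^*)$, and each term in the product rule for $\omega_t'(z^*)$, is at most $e^{B_t-S_t}$ in absolute value.

For the right inequality, consider $Q=\omega_t'/\omega_t$ on the interval $|z-z^*|<e^{-A_t}$. It has no zero or pole there, and
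$$Q'(z)=-\sum_{x\in X_t}(z-x)^{-2}\le-e^{2B_t}/4.$$
Therefore $|Q(z^*)|\ge e^{2B_t-A_t}/4$. Since $W_t(z^*)=e^{-S_t}\max(1,|Q(z^*)|)$, (10) follows.

**Step 3: a dominating recursion.** Put $\eta_t=C_0(t+1)^2+\log4$, $a_1=C_0$, $b_1=0$, and
$$\beta_t=\max(B_t,a_t/2),\qquad b_{t+1}=2\beta_t-a_t,\qquad a_{t+1}=2a_t+b_t+(q_t-2)\beta_t+\eta_t.$$
Then
$$a_{t+1}+b_{t+1}=a_t+b_t+q_t\beta_t+\eta_t.\tag{11}$$

We claim that $A_t\le a_t$ and $S_{t-1}\le a_t+b_t$. This holds for $t=1$. If it holds for $t$, then $S_t\le S_{t-1}+q_tB_t$ and (11) give $S_t+\eta_t\le a_{t+1}+b_{t+1}$. By (9) and (10), $A_{t+1}\le S_t-b_{t+1}+\eta_t\le a_{t+1}$, which proves the claim.

Since $B_t\le A_t$, we have $a_t/2\le\beta_t\le a_t$. Consequently $a_t$ and $\beta_t$ are nondecreasing, and $0\le b_t\le\beta_t$. By (11), $a_t+b_t$ grows by a factor of at least $5/4$ per round. Hence $\sum_t\eta_t/a_t\le C$.

**Step 4: telescoping.** With $\nu_t=a_t-\beta_t\geq0$, the recursion reads
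$$a_{t+1}=q_ta_t+b_t+(2-q_t)\nu_t+\eta_t,\qquad b_{t+1}=a_t-2\nu_t.$$
It follows that
$$\frac{a_{t+1}}{a_t}-\frac{a_t}{a_{t+1}}+\frac{b_{t+1}}{a_{t+1}}-\frac{b_t}{a_t}=q_t+\frac{\eta_t}{a_t}+\nu_t\Big(\frac{2-q_t}{a_t}-\frac2{a_{t+1}}\Big).$$
If $q_t\ge2$, the last term is nonpositive. If $q_t=1$, then $a_{t+1}-2a_t=b_t-\beta_t+\eta_t\le\eta_t$, so that term is at most $\eta_t/a_t$. Summing over $t$ gives
$$\sum_{t=1}^T2\sinh\Big(\log\frac{a_{t+1}}{a_t}\Big)\le n_T+C.$$
The function $\sinh$ is convex on $[0,\infty)$, and $\operatorname{arsinh}$ is $1$-Lipschitz. Jensen's inequality therefore yields
$$\log\frac{a_{T+1}}{a_1}\le T\operatorname{arsinh}\frac{n_T}{2T}+\frac C2.$$
Finally, (2) gives $\log(1/r_T)\le2B_T+\log\kappa\le2a_{T+1}+\log\kappa$. ∎

## C Proof of Lemma 2

We have $\widehat{EI}(x)=\mathbb E(\mu(x)-y+\sigma(x)Y)^+$ for a standard normal $Y$. This is nondecreasing in both $\mu(x)-y$ and $\sigma(x)$, and it gives (a). The first part of (b) is a rearrangement of (a). The second follows from (4) and $\sigma\le1$.

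For (c), the norm $\|\mu_t\|_{C^3}$ is at most the conditional expectation of $\|f\|_{C^3}$ given $t$ rounds. This is a nonnegative martingale, so it is almost surely bounded. Also, $\sigma$ is Lipschitz with a fixed constant and vanishes at each $x_i$, and $\mu(x_i)\le y$. The bound on $\tau$ now follows from (a).

By compactness, the distance from $x_{n+1}$ to its predecessors tends to zero, so $\tau\to0$ along accepted steps. Since $y-\mu$ is bounded, this forces $\sup\sigma_n\to0$. For each fixed $x$, it follows that $\mathbb E(f(x)-\mu_t(x))^2\to0$, so the martingale $\mu_t(x)$ converges to $f(x)$ almost surely. Convergence on a countable dense set and boundedness in $C^3$ give convergence in $C^2$. The remaining claims follow from (2). ∎

## D Proof of Lemma 3

The idea of ruling out exploration by bounding EI from below near the best point is taken from [14]. Let
$$D_n=\sum_{i<j\le n}\log\frac1{|x_i-x_j|},$$
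and consider a late step with $n$ selected points. Choose $b\le n$ with $\mu(x_b)=y$.

If $|x_b-x^*|\ge\frac12\min(x^*,1-x^*)$, then $\tau$ is bounded away from zero by Lemma 2(a,c). Otherwise, put $h=2^{-n}\underline\delta_ne^{-D_n}$ and $x=x_b\pm h\in[0,1]$, with the sign chosen so that $\pm\mu'(x_b)\ge0$. Then $y-\mu(x)\le O(h^2)$. Moreover $|x-x_i|\ge|x_b-x_i|/2$ for $i\ne b$, so Lemma 1(a) gives $\sigma(x)\ge h^2$. Thus $\tau\ge ch^2$ for a constant $c>0$. In both cases,
$$\log(1/\tau)\le2D_n+O(n\log n).\tag{12}$$

Let $x_j$ be the predecessor nearest to $x_{n+1}$. Lemma 2(c) gives $|x_{n+1}-x_j|\ge c\tau$, and the triangle inequality gives $|x_{n+1}-x_i|\ge|x_j-x_i|/2$ for $i\neq j$. Hence
$$D_{n+1}\le2D_n+\log(1/\tau)+O(n)\le4D_n+O(n\log n),$$
so $D_n=O(4^n)$. By (12) and Lemma 2(b), $u^+=O(2^n)$. Since $n_t\le n\le n_t+n_b$, the first claim follows. The second follows from Lemma 2(b,c) and Lemma 1(a).

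In particular, $z$ is interior for large $t$, and differentiating (4) gives
$$\Phi(-u)\mu'(z)+\phi(u)\sigma'(z)=0.$$
The standard Mills ratio bound gives $\phi(u)/\Phi(-u)\le1+u^+$. The product $\sigma(z)\sigma'(z)$ is the conditional covariance of $f(z)$ and $f'(z)$. Thus $|\sigma'(z)|$ is at most the standard deviation of $f'(z)$ given $x_1,\dots,x_n$, which is at most $\delta_{n_t}W_t(z)$. This proves the third claim. ∎

## E Proof of Theorem 2

We use the notation of Appendix B. Inequality (9) holds almost surely on $\mathcal E$ with a random $C_0$.

Let $z$ be a point of round $t+1$, and let $n=n_t$. The point $z$ is known after round $t$. By the Gaussian tail bound and the Borel–Cantelli lemma, $|f'(z)-\mu_t'(z)|\le t\,\delta_nW_t(z)$ for all large $t$. Since $z\to x^*$ and $f''(x^*)\ne0$, Lemma 3 gives
$$|z-x^*|=O(|f'(z)|)\le O(2^n\delta_n)\big(W_t(x^*)+n^2|z-x^*|\big).$$
As $n^22^n\delta_n\to0$, we get $|z-x^*|\le W_t(x^*)/n$ for large $t$. With (10), this says that
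$$\alpha(z)\ge H_t+\log n_t\ge V_t:=S_t-B_t.\tag{13}$$

**Growth.** The sequence $V_t$ is nondecreasing and eventually positive. By (13), $B_t\ge V_{t-1}$ for large $t$. Adding the first point $z$ of round $t+1$ increases $V_t$ by $\min(\alpha(z),B_t)\ge V_{t-1}$. So $V_{t+1}\ge V_t+V_{t-1}$, and $B_t$ grows at least exponentially.

**Recursion.** By (9) and (13), the quantities $A_{t+1}$, $B_{t+1}$ and $\alpha(z)$, for each $z$ in round $t+1$, all equal $H_t+O(t^2)$. Then (10) gives $H_t=S_t-B_t+O(t^2)$. Therefore
$$B_{t+1}+B_t=S_t+O(t^2),\qquad S_t-S_{t-1}=q_tB_t+O(t^2).$$
Subtracting consecutive instances of the first relation, and using the exponential growth, we find
$$B_{t+1}=(q_tB_t+B_{t-1})(1+\zeta_t),\qquad\sum_t|\zeta_t|<\infty.$$

**Limit.** Let $\lambda_t=B_{t+1}/K_t$ and $\pi_t=K_{t-2}/K_t\le1/2$. By (5),
$$\lambda_t=\big((1-\pi_t)\lambda_{t-1}+\pi_t\lambda_{t-2}\big)(1+\zeta_t).$$
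So $\lambda_t$ is bounded above and away from zero, and $|\lambda_t-\lambda_{t-1}|\le\frac12|\lambda_{t-1}-\lambda_{t-2}|+O(|\zeta_t|)$. These differences are summable, so $\lambda_t$ has a positive finite limit. By (2), $\log(1/r_{T+1})=2B_{T+1}+O(1)$. ∎

## F Proof of Theorem 3

Consider a late round $t+1$. Number the pending points $x_{n_t+1},x_{n_t+2},\dots$, and give the current candidate $z$ the next index. We claim that any two of these points, with indices $j<k$, satisfy
$$\sigma_{j-1}(x_k)\le e^{O(t)}\sigma_{j-1}(x_j).\tag{14}$$

Let $y$ and $\tau$ refer to the step that selected $x_j$. By Lemma 3, $|x_k-x_j|$ tends to zero faster than any exponential in $t$. The simulated best value cannot decrease within a round. Lemmas 3 and 1(a) therefore give
$$y-\mu(x_k)\le O(2^{n_t})\sigma_{k-1}(x_k)\le e^{O(t)}|x_k-x_j|\,\sigma_{j-1}(x_k)\le\sigma_{j-1}(x_k).\tag{15}$$
Thus $u(x_k)\le1$ at the step that selected $x_j$, which implies $\sigma_{j-1}(x_k)=O(\tau)$.

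Put $G=\mu(x_j)-y$. If $G\le\sigma_{j-1}(x_j)$, then (14) follows from Lemma 2(a). Otherwise $\max\mu-y\le\tau\le2G$. With (15), this shows that both $\mu(x_j)$ and $\mu(x_k)$ are within $O(G)$ of $\max\mu$. By Lemma 2(c), $|x_k-x_j|$ and $|\mu'(x_j)|$ are $O(\sqrt G)$. For each $i<j$,
$$G\le\mu(x_j)-\mu(x_i)\le O(\sqrt G)\,|x_j-x_i|+O(|x_j-x_i|^2),$$
so $\sqrt G=O(|x_j-x_i|)$. Hence $|x_k-x_i|=O(|x_j-x_i|)$, and Lemma 1(a) gives (14).

Now write $\Sigma=\Gamma\Delta\Gamma^{\mathsf T}$ and $v_z=g\Delta\Gamma^{\mathsf T}$, with $\Delta$ diagonal and $\Gamma$ unit lower triangular. Each entry of $g$, and each entry of $\Gamma$ below the diagonal, has the form
$$\operatorname{Cov}_{j-1}\big(f(x_k),f(x_j)\big)\big/\sigma_{j-1}(x_j)^2,$$
where the covariance is conditional on the first $j-1$ points. By Cauchy–Schwarz and (14), these entries are at most $e^{O(t)}$ in absolute value. The matrices have size at most $n_b$, so $\gamma_z=\|g\Gamma^{-1}\|_2\le e^{O(t)}$. Since $\theta\le\sqrt{n_b}\,\delta_{n_t}$, we conclude that $\gamma_z\theta\to0$. Every late batch is therefore full, and Theorem 2 gives the rate. ∎

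## G Proof of Theorem 4

### G.1 The upper bound on $\log\log(1/r_T)$

Let $n$ be large and $J=\lceil n^{1/d}\rceil$. Some nonzero polynomial $P$, of degree at most $J$ in each variable, vanishes at $x_1,\dots,x_n$. Normalize it to have supremum norm one on the cube. By Markov's inequality for polynomials, its coefficients are at most $(2J^2)^{dJ}$ in absolute value. Applying (3) and (7) to $P(x)e^{-\|x\|^2/l}$ gives $\sup\sigma_n\ge J^{-3dJ}$.

Since $y-\mu$ is bounded, $\log(1/\tau)\le O(J^{6dJ})$. By Lemma 2(c), the smallest distance $\Delta_n$ between two of the first $n$ points satisfies $\log(1/\Delta_n)\le O(J^{6dJ})$.

Let $z$ be a point of round $t+1$, put $n=n_{t+1}$, and apply (3) to
$$(x^{(1)}-z^{(1)})\,e^{-\|x-z\|^2/l}\prod_{i\le n_t}\|x-x_i\|^2,$$
where the superscript denotes the first coordinate. By (7), the standard deviation of $\partial_1f(z)$ after round $t$ is at least $e^{-O(n\log n)}\Delta_n^{2n}$. So almost surely $\partial_1f(z)\ne0$ at every selected point. By Borel–Cantelli, $|\partial_1f(z)|$ is eventually at least $t^{-2}$ times its standard deviation. As $|\partial_1f(z)|=O(\|z-x^*\|)$, (2) gives $\log(1/r_{t+1})\le O(nJ^{6dJ})$. Taking logarithms proves the bound.

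### G.2 A counting argument

We use a variant of the determinant argument familiar from information gain bounds (see, e.g., [6]). Consider functionals that evaluate $f$ or a first partial derivative at points within distance $h$ of $x^*$. A *$\lambda$-drop* is a stretch of steps during which the standard deviation of one such functional, given the selected points, falls from at least $\lambda$ to at most $\lambda^2$.

**Claim.** *There is $C=C(l)$ such that, for small $\lambda$ and any integer $J\ge2$ with $C^Jh^{J-1}/\sqrt{J!}\le\lambda^2$, there are at most $5J^d$ disjoint $\lambda$-drops.*

To prove this, identify functionals with vectors of $\mathcal H$. Let $V$ be the span of the derivatives at $x^*$ of order less than $J$, so that $\dim V\le J^d$. By Taylor's theorem and (6), each functional in question is within $\lambda^2$ of its projection $v$ onto $V$, and $\|v\|\le C$.

Let $\Sigma_i$ be the posterior covariance form on $V$ given $i$ points. The determinant of $I+\lambda^{-4}\Sigma_i$ is nonincreasing in $i$ and lies in $[1,\lambda^{-5J^d}]$. For positive definite matrices $A\succeq B$, we have $\det A/\det B\ge v^{\mathsf T}Av/v^{\mathsf T}Bv$. Each drop therefore divides the determinant by at least
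$$\frac{\lambda^{-4}(\lambda-\lambda^2)^2}{C^2+4}\ge\frac1\lambda.$$
This proves the claim.

### G.3 The lower bound on $\log\log(1/r_T)$

Fix $c_d>0$ with $30(61dc_d)^d<1$. Let $T$ be large, put $n=n_T$, and define $L$ by $\log L=c_dn^{1/d}\log n$. Then $L\ge T$, and $\log L=o(n)$ because $d\ge2$.

Suppose, for a contradiction, that $r_T\ge e^{-L}$. Then all $n$ points are at distance at least $e^{-L}$ from $x^*$. We disregard the $O(1)$ early rounds before the almost sure estimates used below take effect.

**Informative points.** Call $x_i$ *informative* if
$$\sigma_{i-2}(x_i)\ge\min(\|x_i-x^*\|,1/L)^{15}.$$
Since $\sigma_i(x_i)=0$, informative points whose indices have the same parity give disjoint drops.

- For distances at least $1/L$, apply the Claim with $h=\sqrt d$, $\lambda=L^{-15}$ and $J=\lceil61\log L/\log\log L\rceil$.
- For distances in $[h^2,h]$, where $h=L^{-2^j}$ and $j\ge0$, apply it with $\lambda=h^{30}$ and $J=62$. Only $O(\log L)$ values of $j$ occur.

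The number $n_{\rm inf}$ of informative points is thus at most $10(61dc_d)^dn+o(n)$.

**Idle rounds.** Put $h_t=\|m_t-x^*\|$. Call round $t+1$ *idle* if $h_t\ge e^{-L}/2$ and one of its steps has $\tau\le\min(h_t,1/L)^{13}$. We show that there are $o(n)$ idle rounds.

At any step of round $t+1$, let $s$ be the standard deviation of a partial derivative $\partial_if(m_t)$ given the selected points. Consider the two points $m_t\pm cs\,e_i$, for a small constant $c>0$. By Taylor's theorem and (6), the difference of their values has standard deviation at least $cs^2$. One of them therefore has $\sigma\ge cs^2/2$, and both have $y-\mu\le O(s^2)$. Hence $s=O(\sqrt\tau)$. After an idle round, every partial derivative at $m_t$ consequently has standard deviation $O(\min(h_t,1/L)^{6.5})$.

Before the round, one of them has standard deviation at least $h_t/T$. Indeed, $\nabla\mu_t(m_t)=0$ and $\|\nabla f(m_t)\|\asymp h_t$. By Borel–Cantelli, each $|\partial_if(m_t)|$ is eventually at most $\sqrt t$ standard deviations.

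- For $h_t\ge1/T$, apply the Claim with $h=\sqrt d$, $\lambda=T^{-2}$ and $J=O(\log T)$.
- For $h_t\in[h^2,h]$, where $h=T^{-2^j}$ and $j\ge0$, apply it with $\lambda=h^3$ and $J=8$.

The number of idle rounds is $O(\log^dT+\log L)=o(n)$.

**Two uninformative points force an idle round.** Let $z$ and $\tilde z$ be uninformative, with $z$ selected first. Assume that they lie in the same round, or that they form two consecutive rounds of size one. We show that a round containing one of them is idle.

Suppose first that $\tau\le e^{-L^2/2}$ at either step. By Lemma 2(a,c), a selected point lies within $O(e^{-L^2/4})$ of the current $m_t$. Then $h_t\ge e^{-L}/2$, and that round is idle.

Otherwise $u\le L$ at both steps, by Lemma 2(b). Let $\mu$ and $\tilde\mu$ be the means used at the two steps, and put
$$h=\max(\|z-x^*\|,\|\tilde z-x^*\|),\qquad\zeta=\min(h,1/L).$$
Lemma 2(b) gives $\max\mu-\mu(z)\le2\zeta^{14}$ and $\max\tilde\mu-\tilde\mu(\tilde z)\le2\zeta^{14}$.

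Moreover, $|\tilde\mu-\mu|\le\zeta^{14}$ at both points. Within one round the two means are equal. In the other case, $z=x_{i-1}$ and $\tilde z=x_i$ for some $i$, and $|\tilde\mu-\mu|\le|Y|\sigma_{i-2}$. Here $Y$ is the standardized outcome at $z$, and $|Y|\le T\le L$ by Borel–Cantelli.

Combining these bounds,
$$\tilde\mu(z)\ge\mu(z)-\zeta^{14}\ge\mu(\tilde z)-3\zeta^{14}\ge\max\tilde\mu-6\zeta^{14}.$$
So both points are within $O(\zeta^7)$ of the maximizer of $\tilde\mu$, whose distance from $x^*$ is therefore at least $h/2$. At the step that selects $\tilde z$ we have $y\ge\tilde\mu(z)$, and Lemma 2(a) gives $\tau\le7\zeta^{14}\le(\zeta/2)^{13}$. That round is idle.

**Conclusion.** Discard the idle rounds and their immediate successors, which together contain $o(n)$ points. Each remaining round has at most one uninformative point. So either at least half of its points are informative, or it consists of a single uninformative point. In the latter case, the preceding round contains an informative point. Hence
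$$n\le3n_{\rm inf}+o(n)\le30(61dc_d)^dn+o(n),$$
which is false for large $T$. Thus $r_T<e^{-L}$. ∎

## H Proof of Corollaries 1–3

Put $\ell=\log\log(1/r)$. For $d=1$, Theorem 2 gives $N(r)=\ell/\log\rho(1)+O(1)$. Theorem 1 gives $T(r)\ge\ell/\log\rho(n_b)-O(1)$ for every policy. Theorem 3 gives equality up to $O(1)$ for Hybrid EI. This proves Corollary 1.

The function $\log\rho$ is concave on $[0,\infty)$, with derivative $1/\sqrt5$ at $1$. Therefore
$$T\log\rho(n_T/T)\le n_T\log\rho(1)-(n_T-T)\big(\log\rho(1)-1/\sqrt5\big).$$
Since $\log\rho(1)-1/\sqrt5>0.03$ and $\log(1/r_n^{EI})\asymp\rho(1)^n$, Theorem 1 gives Corollary 2.

For $d\ge2$ and small $r$, Theorem 4 shows that both $N(r)$ and $n_bT(r)$ lie between positive multiples of $(\ell/\log\ell)^d$, with constants depending only on $d$. This proves Corollary 3. ∎
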